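\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A_{\beta,\kappa}}

\title{The exact cost of long-run coverage: minimax constants and optimal feedback in online conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an online algorithm must keep the empirical coverage of its prediction sets within $\kappa t^{-\beta}$ of $1-\alpha$, at every time $t$ and on every data sequence. Gui, Barber and Ma showed that the minimax cumulative error in training-conditional coverage on i.i.d.\ data then has order $T^{\max\{1/2,\beta\}}$, and that truncated split conformal prediction attains this order.

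We determine the minimax risk itself. For every horizon and all parameter values, it equals the value of an explicit one-dimensional recursion, which also gives an exactly minimax algorithm. We then identify the risk up to $o(\sqrt T)$ for every $\beta\in[0,1]$. For $1/2<\beta<1$, not knowing the distribution costs $(2+o(1))\sqrt{\alpha(1-\alpha)T/\pi}$. A probit feedback rule attains this cost, while truncation pays $\sqrt2$ times as much. At $\beta=1/2$, the sharp constant comes from a nonlinear heat equation. It exceeds the unconstrained constant for every $\kappa$, and no single algorithm attains it at all large horizons. We find the best constant for a single algorithm as well, and it is strictly smaller than that of truncation.
\end{abstract}

\section{Introduction}

Data points $(X_t,Y_t)\in\mathcal X\times\mathcal Y$ arrive one at a time. In round $t$, an algorithm $\cC$ sees the earlier points and the feature $X_t$, and issues a set $\cC_t(X_t)\subseteq\mathcal Y$. It then observes $Y_t$ and records the error $e_t=\ind\{Y_t\notin\cC_t(X_t)\}$. We work in the model of \citet{gbm}. Algorithms are deterministic and measurable, and they are judged in two settings.

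\subsection{The i.i.d.\ setting: disagreement with an oracle}

Fix a measurable score $s:\mathcal X\times\mathcal Y\to\mathbb R$ and put $s_t=s(X_t,Y_t)$. Let $\cQ$ be the class of i.i.d.\ laws under which $s_1$ has no atoms, assumed nonempty. Write $\cG_t$ for the $\sigma$-field of the first $t$ points, and $p_t=\PP(e_t=1\mid\cG_{t-1})$. Given $\alpha\in(0,1)$, an \emph{oracle} for $\PP$ is an algorithm whose errors $e_t^*$ satisfy $\PP(e^*_t=1\mid\cG_{t-1})=\alpha$ for all $t$. The risk of $\cC$ is
\[
R_T(\cC)=\sup_{\PP\in\cQ}\ \inf_{\text{oracles for }\PP}\ \EE_\PP\sum_{t=1}^T|e_t-e_t^*|.
\]
By Jensen's inequality, the infimum is at least $\sum_{t\le T}\EE_\PP|p_t-\alpha|$. If $\cC$ thresholds the score at a level determined by the past, the two are equal, as one sees by comparing with the threshold at the population quantile.

\subsection{The adversarial setting: a corridor for the cumulative error}

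Fix $\beta\in[0,1]$ and $\kappa\ge1/2$. Put
\[
E_t=\sum_{j\le t}(e_j-\alpha),\qquad w_t=\kappa t^{1-\beta}\quad(t\ge1),\qquad E_0=w_0=0.
\]
The class $\cA$ consists of the algorithms with $|E_t|\le w_t$ for all $t$ on all data sequences. The minimax risk is $R_T^\star=\inf_{\cC\in\cA}R_T(\cC)$. The main result of \citet[Theorems 2.1 and 2.2]{gbm} is
\begin{equation}\label{eq:gbm}
R_T^\star\asymp T^{\max\{1/2,\beta\}}.
\end{equation}

\subsection{Truncation revisited}

From the state $z=E_{t-1}$, the next state is $z^-=z-\alpha$ or $z^+=z+1-\alpha$. Round $t$ is \emph{forced from above} if $z^+>w_t$, \emph{forced from below} if $z^-<-w_t$, and \emph{free} otherwise. The two kinds of forcing exclude each other because $2w_t\ge1$. For a \emph{cutoff} $k\in\{0,\dots,t\}$, consider the conformal set
\begin{equation}\label{eq:set}
\Bigl\{y:\ 1+\sum_{j<t}\ind\{s_j\ge s(X_t,y)\}>k\Bigr\}.
\end{equation}
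It equals $\mathcal Y$ for $k=0$ and is empty for $k=t$. A \emph{cutoff algorithm} issues \eqref{eq:set} with $k=k_t(E_{t-1})$, taking $k_t=0$ when forced from above and $k_t=t$ when forced from below. Every such algorithm lies in $\cA$.

The upper bound in \eqref{eq:gbm} is attained by \emph{truncated split conformal prediction} $\cC^{\rm tr}$, which takes $k_t=\lfloor\alpha t\rfloor$ in free rounds. One can truncate an oracle in the same way. Its cumulative error $E_t^0$ is then the \emph{truncated Bernoulli walk}, which follows i.i.d.\ Bernoulli$(\alpha)$ inputs except in forced rounds. Let $K_T$ be the expected number of inputs it changes through round $T$. As \eqref{eq:forced} below shows, $K_T$ is the least risk of a constrained algorithm that knows $\PP$. We therefore call $R_T^\star-K_T$ the \emph{cost of learning}.

\subsection{Is truncation optimal?}

Write $\sigma^2=\alpha(1-\alpha)$. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Suppose we shift the miscoverage level in round $t$ by $u\sigma/\sqrt t$ to steer $E_t$ toward zero. In units of $\sigma/\sqrt t$, an algorithm that knows $\PP$ pays $|u|$. An algorithm that estimates the quantile pays about
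\[
\psi(u)=\EE|Z+u|,
\]
and this function is flat at $u=0$. Estimation noise thus makes a small amount of steering almost free, which suggests that one should intervene before reaching the boundary.

\paragraph{Core question.}
What is the exact value of $R_T^\star$, and how should an algorithm steer to attain it?

\paragraph{Paper organization.}
Section~\ref{sec:main} gives $R_T^\star$ and a minimax algorithm at every horizon. It then shows that
\[
\lim_{T\to\infty}\frac{R_T^\star-K_T}{\sigma\sqrt T}=
\begin{cases}
\sqrt{8/\pi},&0\le\beta<1/2,\\
\sqrt{4/\pi},&1/2<\beta<1,
\end{cases}
\]
and identifies the limits at $\beta=1/2$ and $\beta=1$. Section~\ref{sec:compare} compares these results with two existing rate-optimal algorithms. All proofs are in the appendices.

\section{The minimax risk under an adversarial constraint}\label{sec:main}

\subsection{The exact risk at every horizon}

Let $B_t\sim\mathrm{Binomial}(t,\alpha)$. For $k\in\mathbb R$ and $d\in[-1,1]$, define
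\[
c_t(k)=\frac{\EE|B_t-k|}{t},\qquad
h_t(d)=\min_{k\in\{0,\dots,t\}}\Bigl\{c_t(k)+d\Bigl(\frac kt-\alpha\Bigr)\Bigr\}.
\]
The states at time $t$ lie in $\cS_t=(\mathbb Z-\alpha t)\cap[-w_t,w_t]$. For a function $g$ on $\cS_t$ and $z\in\cS_{t-1}$, put
\[
\bigl(M_tg(z),\,D_tg(z)\bigr)=
\begin{cases}
\bigl((1-\alpha)g(z^-)+\alpha g(z^+),\ g(z^+)-g(z^-)\bigr),&\text{free},\\
\bigl(g(z^-)+\alpha,\ 1\bigr),&\text{forced from above},\\
\bigl(g(z^+)+1-\alpha,\ -1\bigr),&\text{forced from below}.
\end{cases}
\]
Given a horizon $T$, define $V_t$ on $\cS_t$ by
\begin{equation}\label{eq:bellman}
V_T=0,\qquad V_{t-1}=M_tV_t+h_t(D_tV_t).
\end{equation}

\begin{theorem}[Exact minimax risk]\label{thm:exact}
For all $\alpha\in(0,1)$, $\beta\in[0,1]$, $\kappa\ge1/2$ and $T\ge1$, we have $|D_tV_t|\le1$ for $t\le T$, and
\[
R_T^\star=V_0(0).
\]
The infimum is attained by any cutoff algorithm that uses, for $t\le T$,
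\begin{equation}\label{eq:optimal}
k_t(z)=\min\Bigl\{k\in\{0,\dots,t\}:\ \Pr(B_t\le k)\ge\frac{1-D_tV_t(z)}2\Bigr\}.
\end{equation}
This algorithm has the same risk under every $\PP\in\cQ$.
\end{theorem}

The number $D_tV_t(z)$ is the future price of one more miscoverage. Without a constraint it is zero, and \eqref{eq:optimal} reduces to the binomial median found by \citet[Appendix D]{gbm}. The lower bound covers all of $\cA$, including algorithms that do not threshold the score.

\subsection{Probit feedback attains the sharp constants}

Since $\psi'=2\Phi-1$, the function $u\mapsto\psi(u)+du$ has, for $|d|<1$, the minimizer and minimum
\[
u^\star(d)=\Phi^{-1}\Bigl(\frac{1-d}2\Bigr),\qquad H(d)=2\phi(u^\star(d)).
\]
Set $H(d)=0$ for $|d|\ge1$. Then $H$ is continuous and even, it is concave on $[-1,1]$, and $H(0)=\psi(0)=\sqrt{2/\pi}$. Given price functions $d_t$, the \emph{probit rule} is the cutoff algorithm that in a free round takes the element of $\{0,\dots,t\}$ nearest to
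\begin{equation}\label{eq:probit}
\alpha t+\sigma\sqrt t\;\Phi^{-1}\Bigl(\frac{1-d_t(E_{t-1})}2\Bigr).
\end{equation}

\begin{theorem}[Away from the critical exponent]\label{thm:off}
As $T\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If $0\le\beta<1/2$, then $R_T^\star=\sqrt{8/\pi}\,\sigma\sqrt T+O(\log T)$. The risk of $\cC^{\rm tr}$ has the same expansion.
\item[(b)] If $1/2<\beta<1$, then
\[
R_T^\star=K_T+\frac{2\sigma}{\sqrt\pi}\sqrt T+o(\sqrt T),\qquad
K_T=\frac{\sigma^2}{2\kappa\beta}T^\beta+O(T^{1-\beta}+T^{2\beta-1}).
\]
The probit rule with $d_t(z)=z/w_t$ has risk $R_T^\star+o(\sqrt T)$.
\item[(c)] Let $\beta=1$. For the truncated Bernoulli walk started at $z\in[-\kappa,\kappa]$, let $d_\infty(z)$ be the probability that its first forced round is from above, minus the probability that it is from below. The limits $\lim_TK_T/T$ and $\bar H=\lim_n n^{-1}\sum_{t<n}\EE H(d_\infty(E^0_t))$ exist, and
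\[
R_T^\star=K_T+2\bar H\sigma\sqrt T+o(\sqrt T).
\]
The probit rule with $d_t=d_\infty$ has risk $R_T^\star+o(\sqrt T)$.
\end{enumerate}
\end{theorem}

None of these algorithms uses $T$. In (b), the leading cost of learning depends on neither $\beta$ nor $\kappa$, and it is smaller than the unconstrained cost by a factor $\sqrt2$. For $1/2<\beta<3/4$, the expansion is fully explicit:
\[
R_T^\star=\frac{\sigma^2}{2\kappa\beta}T^\beta+\frac{2\sigma}{\sqrt\pi}\sqrt T+o(\sqrt T).
\]
As an example of (c), take $\alpha=1/2$ and an integer $m=2\kappa$. Then $2E_t^0$ is a reflecting simple random walk on $\{-m,\dots,m\}$. Hence $d_\infty(z)=z/\kappa$, $K_T/T\to1/(8\kappa)$, and $\bar H=(2m)^{-1}\sum_{|i|<m}H(i/m)$.

\subsection{The critical exponent}

At $\beta=1/2$, learning and steering act on the same scale. Put
\[
\rho=\frac\kappa\sigma,\qquad \omega=\frac{\phi(\rho)}{2\Phi(\rho)-1},\qquad \cL F(\xi)=\tfrac12F''(\xi)-\tfrac12\xi F'(\xi).
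\]
The problem with a known horizon leads to the equation
\begin{equation}\label{eq:pde}
f_\tau=\cL f+\tfrac12f+H(f_\xi),\qquad f_\xi(\tau,\pm\rho)=\pm1\quad(\tau>0),\qquad f(0,\cdot)=0.
\end{equation}
A solution must be continuous on $[0,\infty)\times[-\rho,\rho]$, with $f_\tau,f_\xi,f_{\xi\xi}$ continuous on $(0,\infty)\times[-\rho,\rho]$. The problem without a horizon leads to
\begin{equation}\label{eq:ode}
q'(\xi)=2\gamma+\xi q(\xi)-2H(q(\xi)),\qquad q(0)=0,\qquad q(\rho)=1.
\end{equation}

\begin{theorem}[At the critical exponent]\label{thm:crit}
Let $\beta=1/2$. Equation \eqref{eq:pde} has a unique solution $f$. There is a unique pair $(\gamma,q)$ with $\gamma>\sqrt{2/\pi}$ and $q$ odd and increasing on $[-\rho,\rho]$ that solves \eqref{eq:ode}. Moreover:
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{T\to\infty}\frac{R_T^\star}{\sigma\sqrt T}=\cV:=\lim_{\tau\to\infty}e^{-\tau/2}f(\tau,0)$.
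\item[(b)] $\displaystyle\min_{\cC\in\cA}\limsup_{T\to\infty}\frac{R_T(\cC)}{\sigma\sqrt T}=2\gamma$. The probit rule with $d_t(z)=q(z/(\sigma\sqrt t))$ attains the minimum.
\item[(c)] $K_T\sim2\omega\sigma\sqrt T$, and
\begin{equation}\label{eq:chain}
\sqrt{8/\pi}\;<\;\cV\;<\;2\gamma\;<\;\sqrt{8/\pi}+2\omega.
\end{equation}
\end{enumerate}
\end{theorem}

By the first inequality, a square-root corridor costs a constant factor however large $\kappa$ is. By the second, no single algorithm satisfies $R_T(\cC)\sim R_T^\star$. Together with Theorem~\ref{thm:off}, this makes $\beta=1/2$ the only exponent at which knowing the horizon is worth order $\sqrt T$.

\section{Comparing to truncation and barrier feedback}\label{sec:compare}

We first evaluate the algorithm of \citet{gbm} to the same precision.

\begin{proposition}[Risk of truncation]\label{prop:trunc}
For $0\le\beta<1$, $R_T(\cC^{\rm tr})=K_T+\sqrt{8/\pi}\,\sigma\sqrt T+o(\sqrt T)$.
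\end{proposition}

At $\beta=1/2$, the constant of truncation is therefore the last term of \eqref{eq:chain}, and the probit rule improves on it at leading order. For $1/2<\beta<1$, truncation has the optimal leading term but pays $\sqrt2$ times the optimal cost of learning.

The BarrierCP algorithm of \citet{lrc} also attains the rate \eqref{eq:gbm}. By their Theorems 3.2 and 3.3, with barrier constant $\kappa\ge1$ it lies in $\cA$ and satisfies $\EE_\PP(p_t-\alpha)^2=O(t^{-1}+t^{-2(1-\beta)})$ for $\PP\in\cQ$. This mean-square guarantee rules out the sharp leading constant.

\begin{proposition}[Risk under a mean-square guarantee]\label{prop:barrier}
Let $1/2<\beta<1$. If $\cC\in\cA$ satisfies $\EE_\PP(p_t-\alpha)^2=O(t^{-2(1-\beta)})$ for some $\PP\in\cQ$, then $\liminf_TR_T(\cC)/R_T^\star>1$.
\end{proposition}

In this range the probit rule thus beats BarrierCP by a constant factor in $R_T$. The same proposition shows that the probit rule does not share BarrierCP's mean-square rate.

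\section{Related work}

\paragraph{Long-run and training-conditional coverage.}
\citet{gc} introduced long-run coverage on arbitrary sequences. Our model and the truncation rule are due to \citet{gbm}, who also found the exact unconstrained risk. \citet{lrc} determine the attainable pairs of exponents for long-run coverage and root mean squared training-conditional error. The constrained results in both papers leave the constant factors open. \citet{liu} studies excess set size under a one-sided miscoverage quota. That paper implements controllers through ranks, and finds different rates for a fixed horizon and for all prefixes.

\paragraph{Invariance.}
Minimaxity of rank-invariant procedures is a classical theme \citep{yc}, as is the use of Ramsey's theorem to obtain order invariance \citep{msm}. Steps 1 and 2 in the proof of Lemma~\ref{lem:ranks} are the argument of \citet[Lemma D.2]{gbm}, included for completeness. We add that the reduction preserves the constraint and works at all horizons together. Theorem~\ref{thm:off}(a) is a short step from their results.

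\paragraph{Feedback and stochastic control.}
Feeding the cumulative error back through a nonlinear function is the idea behind conformal PID control \citep{act} and BarrierCP. Rule \eqref{eq:probit} has this form, and our results identify an optimal function and scale. \citet{ycl} use dynamic programming to shorten prediction intervals. The problem with known $\PP$ is a discrete version of instantaneous control of Brownian motion \citep{ht}. The formulas for $u^\star$ and $H$ are those of the normal newsvendor problem. Our passage to \eqref{eq:pde} follows the principle that consistent monotone schemes converge \citep{bs}.

\section{Discussion}

The costs of learning and of enforcing coverage do not simply add. An algorithm that must estimate a quantile can use the estimation noise to steer cheaply. This changes the leading constant at $\beta=1/2$ and the cost of learning for $1/2<\beta<1$.

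Our lower bounds, like \eqref{eq:gbm}, concern deterministic algorithms. Our algorithms, like truncation, issue full or empty sets in forced rounds. For $\beta\ge3/4$, $K_T$ is given exactly by a linear recursion, but we have no general closed form for it to accuracy $o(\sqrt T)$. Proposition~\ref{prop:barrier} also raises the problem of finding the full tradeoff between absolute and squared error.

\appendix

\section{The control problem and the exact risk}

\subsection{Setting and notation}

Put $\nu=\min\{\alpha,1-\alpha\}$. Implicit constants may depend on $\alpha,\beta,\kappa$ and on fixed test functions. We write $\EE[W;\text{free}]$ for the expectation of $W$ restricted to the event that the current round is free.

A \emph{feasible process} is a binary sequence $(e_t)$, adapted to some filtration $(\cF_t)$, with $|E_t|\le w_t$ almost surely for all $t$. For such a process, put
\[
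a_t=\Pr(e_t=1\mid\cF_{t-1}),\qquad u_t=\frac{\sqrt t\,(a_t-\alpha)}{\sigma},\qquad J_T=\sum_{t\le T}\EE\,c_t(ta_t).
\]
Necessarily $a_t=0$ when forced from above and $a_t=1$ when forced from below. The process is \emph{moderate} if $|u_t|\le A\sqrt{\log(t+1)}$ in free rounds, for a constant $A$. Estimates for moderate processes are uniform once $A$ is fixed.

Define $U_T=0$ and $U_{t-1}=M_tU_t$. Then $U_n(z)$ is the expected number of changes made by the truncated Bernoulli walk in rounds $n+1,\dots,T$, starting from $z$. In particular, $U_0(0)=K_T$. Inside expectations, $D_tU_t$ and $D_tV_t$ are evaluated at $E_{t-1}$. Summation by parts gives the implication
\begin{equation}\label{eq:abel}
\sum_{t\le n}x_t=n\bar x+o(n)\quad\Longrightarrow\quad\sum_{t\le T}t^{-1/2}x_t=2\bar x\sqrt T+o(\sqrt T).
\end{equation}

The proofs rest on four lemmas.

\begin{lemma}[Reduction to feasible processes]\label{lem:ranks}
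(a) The errors of a cutoff algorithm form a feasible process with $a_t=k_t(E_{t-1})/t$. Its risk under each $\PP\in\cQ$ equals $J_T$.

(b) For every $\cC\in\cA$ there is a feasible process with $J_T\le R_T(\cC)$ for all $T$.
\end{lemma}

\begin{lemma}[The one-round problem]\label{lem:gauss}
For $|d|\le1$, the function $c_t(k)+d(k/t-\alpha)$ is minimized over all real $k$ by the least $k\in\{0,\dots,t\}$ with $\Pr(B_t\le k)\ge(1-d)/2$. Moreover, $0\le h_t(d)\le\sigma/\sqrt t$, $h_t(\pm1)=0$, and for all real $u$,
\[
\Bigl|c_t(\alpha t+\sigma\sqrt t\,u)-\frac{\sigma}{\sqrt t}\psi(u)\Bigr|\le\frac1t,\qquad
\Bigl|h_t(d)-\frac\sigma{\sqrt t}H(d)\Bigr|\le\frac1t.
\]
\end{lemma}

\begin{lemma}[Cost identities]\label{lem:ident}
The functions $U_t$ and $V_t$ are $1$-Lipschitz. Every feasible process satisfies
\begin{align}
J_T&=V_0(0)+\sum_{t\le T}\EE\bigl[c_t(ta_t)+(a_t-\alpha)D_tV_t-h_t(D_tV_t)\bigr],\label{eq:idV}\\
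J_T&=K_T+\sigma\sum_{t\le T}t^{-1/2}\,\EE\bigl[\psi(u_t)+u_tD_tU_t;\ \text{\rm free}\bigr]+O(\log T).\label{eq:idU}
\end{align}
If the process is started at time $n$ from $z\in\cS_n$, then
\begin{equation}\label{eq:forced}
\Bigl|U_n(z)-\sum_{t=n+1}^T\EE\bigl[|a_t-\alpha|;\ \text{\rm forced}\bigr]\Bigr|\le\sum_{t=n+1}^T\EE\bigl[|a_t-\alpha|;\ \text{\rm free}\bigr].
\end{equation}
\end{lemma}

\begin{lemma}[The truncated Bernoulli walk]\label{lem:K}
For $0<l\le w_n$, we have $U_n\le l/2+2(T-n)/l$. If $\beta\ge1/2$, then $K_T=O(T^\beta)$. If $1/2<\beta<1$, then $K_T$ has the expansion in Theorem~\ref{thm:off}(b).
\end{lemma}

For $\beta<1/2$ we use the bound $K_T=O(1)$ of \citet[Lemma C.2]{gbm}. Inequality \eqref{eq:forced} gives $K_T\le\sum_{t\le T}\EE|a_t-\alpha|$ for every feasible process. Since $|a_t-\alpha|\ge\nu$ in forced rounds, it also shows that every moderate process satisfies
\begin{equation}\label{eq:few}
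\nu\sum_{t\le n}\Pr(\text{round $t$ is forced})\le\sum_{t\le n}\EE|a_t-\alpha|=O\bigl(n^\beta+\sqrt{n\log(n+1)}\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

The bound $|D_tV_t|\le1$ follows from Lemma~\ref{lem:ident}. By Lemma~\ref{lem:gauss}, each bracket in \eqref{eq:idV} is nonnegative. Lemma~\ref{lem:ranks}(b) then gives $R_T^\star\ge V_0(0)$.

The cutoffs \eqref{eq:optimal} equal $0$ when $D_tV_t=1$ and $t$ when $D_tV_t=-1$. They therefore define a cutoff algorithm, which we may continue by truncation after round $T$. They make every bracket in \eqref{eq:idV} vanish, so Lemma~\ref{lem:ranks}(a) completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:ranks}}

\paragraph{Step 1: evaluate rank rules.}
A \emph{rank rule} makes its error $\tilde e_t$ a function of the relative order of $s_1,\dots,s_t$. Let $\cF_t$ be generated by this order. Under $\PP\in\cQ$, we may transform the scores to be i.i.d.\ uniform on $[0,1]$. The past scores cut $[0,1]$ into $t$ spacings, whose lengths are exchangeable and independent of $\cF_{t-1}$.

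The rule errs when $s_t$ falls in an $\cF_{t-1}$-measurable collection of spacings, say $k_t$ of them. Hence $a_t=k_t/t$. Given $\cF_{t-1}$, the variable $\tilde p_t=\PP(\tilde e_t=1\mid\cG_{t-1})$ is distributed as $L_{k_t}$, where $L_k$ is the total length of the top $k$ spacings.

Given the past, the events $\{s_t>1-L_k\}$ and $\{s_t>1-\alpha\}$ are nested. So $\EE|L_k-\alpha|$ is the probability that exactly one of them occurs. Among the $t$ scores, the first condition selects the $k$ largest. The second selects the $B_t$ largest, with $B_t$ binomial. Exchangeability gives $\EE|L_k-\alpha|=c_t(k)$. Thus $\sum_{t\le T}\EE|\tilde p_t-\alpha|=J_T$, and this number does not depend on $\PP$. A cutoff algorithm is almost surely a rank rule and thresholds the score, which proves (a).

\paragraph{Step 2: approximate $\cC$ by a rank rule.}
Fix $T$, an integer $m\ge T$, and the one-point marginal $\mu$ of a law in $\cQ$. Split $\mathcal X\times\mathcal Y$ into $N$ consecutive score bins of mass $1/N$, with $N$ large in terms of $m$ and $T$. Approximate each set $\{e_t=1\}$ by a finite union of rectangles. This gives a finite partition refining the bins, and binary functions $g_t$ constant on products of its cells, such that
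\[
\sum_{t\le T}N^t\mu^{\otimes t}(e_t\ne g_t)<1/m.
\]
Independently in each bin $i$, draw a cell with probability proportional to its mass. Let $\mu_i$ be $\mu$ conditioned on that cell. The sum of $(\mu_{i_1}\otimes\dots\otimes\mu_{i_t})(e_t\ne g_t)$, over $t\le T$ and tuples of distinct labels, has expectation below $1/m$. Fix cells for which this sum is below $1/m$.

Color each set of $t$ labels by the collection of its orderings on which $g_t=1$. For large $N$, the finite Ramsey theorem yields $m$ labels whose $t$-subsets have a single color, for each $t\le T$. These colors define a rank rule $\tilde e$ of length $T$. Let $\PP\in\cQ$ have as its marginal the uniform mixture of the $m$ retained measures $\mu_i$. A label repeats within $T$ draws with probability at most $T^2/m$. Therefore
\[
\PP(e_t\ne\tilde e_t\text{ for some }t\le T)\le\delta_m:=(1+T^2)/m.
\]

\paragraph{Step 3: preserve the constraint at all horizons.}
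Take $m$ with $\delta_m<1/T!$. Each of the $T!$ orders then occurs on some data sequence where $e$ and $\tilde e$ agree. Hence $\tilde e$ obeys the constraint through round $T$ on every order. Also $\EE|p_t-\tilde p_t|\le\delta_m$, so Step 1 gives $J_n\le R_n(\cC)+n\delta_m$ for all $n\le T$.

There are finitely many rank rules of length $T$, so one of them arises for infinitely many $m$. It is feasible and satisfies $J_n\le R_n(\cC)$ for all $n\le T$. The rules with these two properties form an infinite, finitely branching tree under restriction. K\"onig's lemma gives an infinite branch, which proves (b).\qed

\subsection{Proofs of Lemmas~\ref{lem:gauss}--\ref{lem:K}}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The objective is convex and piecewise linear. On $[j,j+1]$, for $j\in\mathbb Z$, its slope is
\begin{equation}\label{eq:slope}
\bigl(2\Pr(B_t\le j)-1+d\bigr)/t.
\end{equation}
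This identifies the minimizer. We have $c_t(k)\ge|k/t-\alpha|$, with equality at $k=0$ and $k=t$. Hence $h_t\ge0$ and $h_t(\pm1)=0$. Also $h_t(d)\le c_t(\alpha t)\le\sigma/\sqrt t$.

Consider a sum of $t$ i.i.d.\ centered variables with variance $\sigma^2$ and third absolute moment $m_3$. By \citet{goldstein}, its Wasserstein-$1$ distance to $\sigma\sqrt tZ$ is at most $m_3/\sigma^2$. Here $m_3\le\sigma^2$, which gives the bound for $c_t$. Taking infima over $u$ gives the bound for $h_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ident}]
Extend a function $g$ on $\cS_t$ to $\mathbb Z-\alpha t$ by $\bar g(z)=g(z')+|z-z'|$, where $z'$ is the nearest point of $\cS_t$. This preserves the $1$-Lipschitz property. In all three cases,
\begin{equation}\label{eq:ext}
M_tg(z)=(1-\alpha)\bar g(z^-)+\alpha\bar g(z^+),\qquad D_tg(z)=\bar g(z^+)-\bar g(z^-).
\end{equation}
Thus $V_{t-1}(z)=\min_k\{c_t(k)+(1-k/t)\bar V_t(z^-)+(k/t)\bar V_t(z^+)\}$. Backward induction shows that $V_t$ and $U_t$ are $1$-Lipschitz.

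For a feasible process, $\EE[g(E_t)\mid\cF_{t-1}]=M_tg(E_{t-1})+(a_t-\alpha)D_tg(E_{t-1})$. Telescoping with $g=V_t$ gives \eqref{eq:idV}. Telescoping with $g=U_t$ gives
\[
U_n(z)=-\sum_{t=n+1}^T\EE[(a_t-\alpha)D_tU_t].
\]
In a forced round, $-(a_t-\alpha)D_tU_t=|a_t-\alpha|=c_t(ta_t)$. This proves \eqref{eq:forced}. With $n=0$, it also gives $J_T-K_T=\sum_t\EE[c_t(ta_t)+(a_t-\alpha)D_tU_t;\text{free}]$. Lemma~\ref{lem:gauss} turns this into \eqref{eq:idU}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
We work with the truncated Bernoulli walk. It has $a_t=\alpha$ in free rounds, and its expected number of changes in round $t$ is $\EE|a_t-\alpha|$. A forced round starts within distance one of the relevant boundary and moves inward by $|a_t-\alpha|$.

For $t\ge n$, let $g_t(z)=(|z|-w_t+l)_+^2/(2l)$. These functions are nonincreasing in $t$ and take values in $[0,l/2]$ on the corridor. Moreover, $g_t'$ is $(1/l)$-Lipschitz and $g_t'(\pm w_t)=\pm1$. Taylor's formula gives
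\[
\EE[g_t(E_t)-g_{t-1}(E_{t-1})]\le 2/l-\EE|a_t-\alpha|\qquad(t>n).
\]
Summing proves the bound on $U_n$.

Next let $g_t(z)=z^2/(2w_t)$ and $g_0=0$. Then
\[
\EE[g_t(E_t)-g_t(E_{t-1})]=\frac{\sigma^2}{2w_t}-\bigl(1+O(1/w_t)\bigr)\EE|a_t-\alpha|,
\]
and $|g_t-g_{t-1}|\le(w_t-w_{t-1})/2$ on $\cS_{t-1}$. Summing gives
\[
K_T=\sum_{t\le T}\frac{\sigma^2}{2w_t}+O\Bigl(w_T+\sum_{t\le T}\frac{K_t-K_{t-1}}{w_t}\Bigr).
\]
As $K_t-K_{t-1}\le1$, we obtain $K_T=O(T^\beta)$ for $\beta\ge1/2$. For $\beta>1/2$, summation by parts then bounds the last sum by $O(T^{2\beta-1})$. Finally, $\sum_{t\le T}1/w_t=T^\beta/(\kappa\beta)+O(1)$.
\end{proof}

\section{Proofs away from the critical exponent}

For $\beta>1/2$, let $d_t$ be the prices in Theorem~\ref{thm:off}. When $\beta<1$, put
\[
\bar H=\frac12\int_{-1}^1H=2\int_{\mathbb R}\phi^2=\frac1{\sqrt\pi},
\]
where we substituted $d=1-2\Phi(u)$. We need two further lemmas.

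\begin{lemma}[Prices]\label{lem:price}
For $\beta>1/2$,
\[
\sum_{t\le T}t^{-1/2}\sqrt{\log(t+1)}\,\max_{\cS_{t-1}}|D_tU_t-d_t|=o(\sqrt T).
\]
The probit rule with prices $d_t$ is well defined and moderate.
\end{lemma}

\begin{lemma}[Occupation]\label{lem:occ}
For $\beta=1$, the two limits in Theorem~\ref{thm:off}(c) exist. For $\beta>1/2$, moderate processes satisfy $n^{-1}\sum_{t\le n}\EE H(d_t(E_{t-1}))\to\bar H$, uniformly.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:off}}

\paragraph{Step 1: wide corridors.}
For $\cC^{\rm tr}$, we have $u_t=O(t^{-1/2})$ in free rounds. So for every $\beta$, \eqref{eq:idU} gives
\begin{equation}\label{eq:trunc}
R_T(\cC^{\rm tr})=K_T+\sigma\sqrt{2/\pi}\sum_{t\le T}t^{-1/2}\Pr(\text{round $t$ is free})+O(\log T).
\end{equation}
For $\beta<1/2$, this is at most $\sqrt{8/\pi}\,\sigma\sqrt T+O(\log T)$. Every feasible process has $J_T\ge\sum_{t\le T}h_t(0)$, and Lemma~\ref{lem:gauss} gives the matching lower bound. This proves (a). From now on, $\beta>1/2$.

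\paragraph{Step 2: evaluate moderate processes.}
By \eqref{eq:idU} and Lemma~\ref{lem:price}, a moderate process has
\[
J_T=K_T+\sigma\sum_{t\le T}t^{-1/2}\,\EE\bigl[\psi(u_t)+u_td_t(E_{t-1});\ \text{free}\bigr]+o(\sqrt T).
\]
The integrand is at least $H(d_t(E_{t-1}))$. For the probit rule it exceeds this by $O(t^{-1/2})$, because \eqref{eq:probit} lies in $[0,t]$ for large $t$ and only rounding intervenes.

Including the forced rounds in the sum of the $H$ terms changes it by $o(\sqrt T)$. For $\beta<1$ this follows from \eqref{eq:few} and \eqref{eq:abel}. For $\beta=1$ it follows from $H(\pm1)=0$. Lemma~\ref{lem:occ} and \eqref{eq:abel} now give
\begin{equation}\label{eq:modlower}
J_T\ge K_T+2\bar H\sigma\sqrt T+o(\sqrt T)
\end{equation}
uniformly over moderate processes, with equality for the probit rule.

\paragraph{Step 3: make the minimax algorithm moderate.}
Put $l_t=\sqrt{t\log(t+1)}$. In free rounds, project the cutoff \eqref{eq:optimal} onto $[\lfloor\alpha t-l_t\rfloor,\lceil\alpha t+l_t\rceil]$. After round $T$, use truncation. The resulting process is moderate, with a constant $A$ independent of $T$.

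The projection moves the cutoff by at most $t$. By \eqref{eq:slope} and $|d|\le1$, it raises the bracket in \eqref{eq:idV} from zero to at most
\[
2\max\{\Pr(B_t>\alpha t+l_t),\ \Pr(B_t<\alpha t-l_t)\}\le2(t+1)^{-2},
\]
where we used Hoeffding's inequality. Thus $J_T\le R_T^\star+2$, and \eqref{eq:modlower} holds for $R_T^\star$ too. Together with Lemma~\ref{lem:K}, this proves (b) and (c).\qed

\subsection{Proof of Lemma~\ref{lem:price}}

\paragraph{Step 1: represent the price by an exit problem.}
At a free state with $t<T$, \eqref{eq:ext} and $(z^+)^-=(z^-)^+$ give
\[
D_tU_t(z)=(1-\alpha)D_{t+1}U_{t+1}(z^-)+\alpha D_{t+1}U_{t+1}(z^+).
\]
Start the truncated Bernoulli walk from $E_{t-1}=z$, and let $\tau\ge t$ be its first forced round. Set $\varepsilon=1$ if that round is forced from above and $\varepsilon=-1$ otherwise. Since $D_TU_T=0$ at free states, iteration gives
\[
D_tU_t(z)=\EE[\varepsilon\ind\{\tau\le T\}].
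\]

\paragraph{Step 2: growing corridors.}
Let $\beta<1$, $\eta=\beta-1/2$ and $n=\lceil T^{1-\eta}\rceil$. Suppose that $T^{1-\eta/2}\le t\le T-n$, and put $\tau'=\min\{\tau,t+n\}$. Optional stopping gives
\[
\EE E_{\tau'-1}=z,\qquad \sigma^2\EE(\tau'-t)\le w_T^2.
\]
Hence $\Pr(\tau\ge t+n)=O(T^{-\eta})$. On the complementary event, $|E_{\tau-1}-\varepsilon w_\tau|\le1$. Also $w_{t+n}/w_t=1+O(T^{-\eta/2})$. Dividing the first identity by $w_t$ yields
\[
|D_tU_t(z)-z/w_t|=O(T^{-\eta/2}+1/w_t).
\]
In the remaining rounds the difference is at most $2$, and their weights $t^{-1/2}$ sum to $O(T^{1/2-\eta/4})$. This proves the first claim.

The Gaussian tail bound gives
\begin{equation}\label{eq:tail}
|u^\star(d)|\le\sqrt{2\log\bigl(1/(1-|d|)\bigr)}.
\end{equation}
Free states have $|z|\le w_t-\nu$, so the probit rule is well defined and moderate.

\paragraph{Step 3: constant corridors.}
Let $\beta=1$ and $m_0=\lceil2\kappa/\nu\rceil+1$. Any run of $m_0$ inputs equal to one contains a round forced from above. So $|D_tU_t-d_\infty|\le\Pr(\tau>T)$ decays geometrically in $T-t$, which proves the first claim. From a free state, a run of $m_0$ ones gives $\varepsilon=1$ and a run of $m_0$ zeros gives $\varepsilon=-1$. Thus $|d_\infty|\le1-2\nu^{m_0}$ at free states, and the rule is moderate.\qed

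\subsection{Proof of Lemma~\ref{lem:occ}}

\paragraph{Step 1: growing corridors.}
Let $\beta<1$. Since $H-\bar H$ integrates to zero, there is $\varphi\in C^2[-1,1]$ with $\varphi''=H-\bar H$ and $\varphi'(\pm1)=0$. Put $g_t(z)=w_t^2\varphi(z/w_t)$. On $\cS_t$, we have $g_{t+1}-g_t=O(w_t^2/t)=o(1)$.

In a free round, $w_t|a_t-\alpha|=o(1)$. Taylor's formula and uniform continuity of $\varphi''$ give
\[
\EE[g_t(E_t)-g_t(E_{t-1})\mid\cF_{t-1}]=\tfrac12\sigma^2\bigl(H(E_{t-1}/w_t)-\bar H\bigr)+o(1).
\]
In a forced round the increment is $O(1)$, because $\varphi'(\pm1)=0$. By \eqref{eq:few}, the expected number of forced rounds through $n$ is $o(n)$. Summing over $t\le n$ and using $|g_n|=O(w_n^2)=o(n)$ proves the claim.

\paragraph{Step 2: constant corridors.}
Let $\beta=1$, and let $g$ be a step function on $[-\kappa,\kappa]$. Let $g_m(z)$ be the mean of $g$ after $m$ steps of the truncated Bernoulli walk from $z$. This is again a step function.

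In free rounds, $a_t\to\alpha$ uniformly. So for fixed $m$, a moderate process can be coupled to follow the truncated walk in rounds $t+1,\dots,t+m$, with probability $1-o(1)$. A round forced from above ends in the largest state, and further inputs equal to one keep the walk in the largest state. Two walks started in $\cS_t$ and driven by the same inputs therefore merge after $m_0$ consecutive ones. Hence
\[
\bigl|\EE g(E_{t+m})-g_m(\max\cS_t)\bigr|\le2\|g\|_\infty(1-\nu^{m_0})^{\lfloor m/m_0\rfloor}+o(1).
\]
For $t\ge1$, $\kappa-\max\cS_t$ is the fractional part of $\kappa+\alpha t$. This sequence is periodic if $\alpha$ is rational and equidistributed otherwise. In both cases the averages of $g_m(\max\cS_t)$ converge. Letting $m\to\infty$ shows that the averages of $\EE g(E_t)$ converge, uniformly, to a limit that does not depend on the moderate process.

The conclusion extends to uniform limits of step functions. It covers $H\circ d_\infty$, since the expected sign of a first forcing within $m$ rounds is a step function of $z$ and tends uniformly to $d_\infty$. It also covers the expected number of changes in one round, which gives the convergence of $K_T/T$.\qed

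\section{Proofs at the critical exponent}

Let $\beta=1/2$ and $\xi_t=E_{t-1}/(\sigma\sqrt t)\in[-\rho,\rho]$. We write $\epsilon_t$ for any term bounded in absolute value by $o(1)+C|a_t-\alpha|$, with deterministic $o(1)$. A bounded term supported on forced rounds has this form.

For a feasible process,
\[
\xi_{t+1}-\xi_t=\frac{e_t-\alpha}{\sigma\sqrt t}-\frac{\xi_t}{2t}+O(t^{-3/2}),\qquad
\EE[(e_t-\alpha)^2\mid\cF_{t-1}]=\sigma^2+(1-2\alpha)(a_t-\alpha).
\]
For $F\in C^2[-\rho,\rho]$, Taylor's formula therefore gives
\begin{equation}\label{eq:ito}
t\,\EE[F(\xi_{t+1})-F(\xi_t)\mid\cF_{t-1}]=\cL F(\xi_t)+u_tF'(\xi_t)+\epsilon_t.
\end{equation}
In a forced round, $\xi_t=\pm\rho+O(t^{-1/2})$ and $u_t=\mp|u_t|=O(\sqrt t)$, with the upper signs when forced from above. In such a round,
\begin{equation}\label{eq:bdry}
u_tF'(\xi_t)=\mp|u_t|F'(\pm\rho)+O(1),\qquad\psi(u_t)=|u_t|+O(1).
\end{equation}
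For an odd integrable function $b$, let $\pi_b$ be the probability density on $[-\rho,\rho]$ proportional to $\exp(-\xi^2/2+2\int_0^\xi b)$. It is even, positive and continuous, and $\pi_0(\rho)=\omega$. Since $\cL F+bF'=(\pi_bF')'/(2\pi_b)$,
\begin{equation}\label{eq:parts}
\int(\cL F+bF')\,\pi_b=\pi_b(\rho)\qquad\text{whenever }F'(\pm\rho)=\pm1.
\end{equation}

\begin{lemma}[The limiting equations]\label{lem:exist}
Equation \eqref{eq:pde} has a solution. The pair $(\gamma,q)$ in Theorem~\ref{thm:crit} exists and is unique, and $q'\ge2(\gamma-H(0))>0$.
\end{lemma}

\begin{lemma}[Convergence in law]\label{lem:law}
Let $b$ be odd, continuous and integrable on $(-\rho,\rho)$, with $(\rho-|\xi|)b(\xi)\to0$ at the endpoints. Suppose a moderate process has $u_t=b(\xi_t)+o(1)$ uniformly in free rounds. Then $\EE F(\xi_t)\to\int F\pi_b$ for every $F\in C[-\rho,\rho]$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:crit}}

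Put $F(\xi)=\int_0^\xi q$ and $b=u^\star\circ q$. Then
\begin{equation}\label{eq:erg}
\cL F+H(F')=\gamma,\qquad F'(\pm\rho)=\pm1,\qquad H(q)=\psi(b)+bq\ \text{ on }(-\rho,\rho).
\end{equation}

\paragraph{Step 1: bound every single algorithm from below.}
Suppose $\limsup_TR_T(\cC)/(\sigma\sqrt T)<\theta<\infty$, and take the process from Lemma~\ref{lem:ranks}(b). By Lemma~\ref{lem:gauss}, $\sum_{t\le n}t^{-1/2}\EE\psi(u_t)\le\theta\sqrt n$ for large $n$. Summation by parts and $\psi(u)\ge|u|$ give
\[
\sum_{t\le T}\frac{\EE\psi(u_t)}t\le\frac\theta2\log T+O(1),\qquad\sum_{t\ge1}\frac{\EE|a_t-\alpha|}t<\infty.
\]
Let $m_t=\EE F(\xi_t)$. Since $\psi(u)+uq\ge H(q)$, equations \eqref{eq:ito} and \eqref{eq:erg} imply
\begin{equation}\label{eq:verify}
\EE\psi(u_t)\ge\gamma-t(m_{t+1}-m_t)+\EE\epsilon_t.
\end{equation}
Divide by $t$ and sum. As $m_t$ is bounded, the right side contributes $(\gamma+o(1))\log T$. Hence $\theta\ge2\gamma$.

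\paragraph{Step 2: evaluate the probit rule and $K_T$.}
In free rounds, $\rho-|\xi_t|\ge\nu/(\sigma\sqrt t)$. By \eqref{eq:tail} and the lower bound on $q'$, the probit rule is moderate and Lemma~\ref{lem:law} applies with the present $b$. So $m_t$ converges, and summation by parts gives $\sum_{t\le T}\sqrt t\,(m_{t+1}-m_t)=o(\sqrt T)$.

For this rule, \eqref{eq:verify} is an equality. In free rounds this follows from \eqref{eq:erg}, and in forced rounds from \eqref{eq:bdry}. Multiply by $\sigma/\sqrt t$ and sum, bounding the error terms by \eqref{eq:few} and \eqref{eq:abel}. The result is $J_T=2\gamma\sigma\sqrt T+o(\sqrt T)$, which proves (b).

For the truncated Bernoulli walk, take instead $F_0$ with $F_0'=\omega(2\Phi-1)/\phi$. Then $\cL F_0=\omega$ and $F_0'(\pm\rho)=\pm1$. By \eqref{eq:ito} and \eqref{eq:bdry},
\[
\EE|u_t|=\omega-t\,\EE[F_0(\xi_{t+1})-F_0(\xi_t)]+\EE\epsilon_t.
\]
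The same summation, using Lemma~\ref{lem:law} with zero drift, gives $K_T\sim2\omega\sigma\sqrt T$.

\paragraph{Step 3: compare the recursion with the heat equation.}
Let $f$ be any solution of \eqref{eq:pde}. For $0<r\le1$ and $|x|\le\rho\sqrt r$, put $v(r,x)=\sqrt r\,f(-\log r,x/\sqrt r)$. For $r<1$,
\[
v_r+\tfrac12v_{xx}+r^{-1/2}H(v_x)=0,\qquad v_x(r,\pm\rho\sqrt r)=\pm1.
\]
Set $\tilde V_t(z)=\sigma\sqrt T\,v(t/T,z/(\sigma\sqrt T))$ and $W_t=V_t-\tilde V_t$. Fix $\delta\in(0,1/4)$, and let $t_0=\lceil\delta T\rceil$ and $t_1=\lfloor(1-\delta)T\rfloor$. Uniformly for $t_0<t\le t_1$, Taylor's formula gives
\[
\tilde V_{t-1}-M_t\tilde V_t-\frac{\sigma}{\sqrt t}H(D_t\tilde V_t)=
\begin{cases}
o(T^{-1/2})&\text{at free states},\\
O(T^{-1/2})&\text{at forced states}.
\end{cases}
\]
The first line uses the differential equation, and the second uses the boundary condition.

Fix $\eta>0$ and a Lipschitz function $\tilde H$ with $\|\tilde H-H\|_\infty\le\eta$. At a free state,
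\[
\tilde H(D_tV_t(z))-\tilde H(D_t\tilde V_t(z))=\theta_t(z)\bigl(W_t(z^+)-W_t(z^-)\bigr)
\]
for some $|\theta_t(z)|\le\mathrm{Lip}(\tilde H)$. For large $T$, the probabilities $a_t=\alpha+\sigma\theta_t(E_{t-1})/\sqrt t$ lie in $[0,1]$. Using them in free rounds defines a feasible Markov process, which we continue by the truncated walk after $t_1$. Subtracting the two recursions and applying Lemma~\ref{lem:gauss} gives
\[
\bigl|W_{t-1}(z)-\EE[W_t(E_t)\mid E_{t-1}=z]\bigr|\le\frac{2\eta\sigma}{\sqrt t}+o(T^{-1/2})+O(T^{-1/2})\ind\{\text{forced}\}.
\]
From any state at any time $n\ge t_0$, the expected number of forced rounds through $T$ is $O(\sqrt T)$. This follows from \eqref{eq:forced} and Lemma~\ref{lem:K} with $l=w_{t_0}$. Telescoping, and then letting $\eta\downarrow0$, we obtain
\[
\max_{t_0\le n\le t_1}\|W_n\|_\infty\le\|W_{t_1}\|_\infty+o(\sqrt T).
\]

\paragraph{Step 4: control the last and first rounds.}
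Unrolling \eqref{eq:bellman} along the truncated Bernoulli walk gives $0\le V_{t_1}\le U_{t_1}+\sum_{t_1<t\le T}\sigma/\sqrt t$. By Lemma~\ref{lem:K} with $l=\kappa\sqrt{\delta T}$, this is at most $C\sqrt{\delta T}$ for large $T$, with $C$ independent of $\delta$. Since $f(\tau,\cdot)\to0$ uniformly as $\tau\downarrow0$, the quantity $\limsup_T\|\tilde V_{t_1}\|_\infty/\sqrt T$ also tends to zero with $\delta$. Hence, for each fixed $r\in(0,1)$,
\[
\|W_{\lceil rT\rceil}\|_\infty=o(\sqrt T).
\]
The functions $V_t$ therefore determine $f$, which proves uniqueness. They are $1$-Lipschitz, so $|f_\xi|\le1$.

Unrolling the first $n$ rounds gives $0\le V_0(0)-\EE V_n(E^0_n)\le K_n+2\sigma\sqrt n$. Thus $|V_0(0)-V_n(z)|\le C\sqrt n$ for all $z\in\cS_n$. Take $n=\lceil rT\rceil$ and $|z|\le1$. Every limit point of $R_T^\star/(\sigma\sqrt T)$ then lies within $C\sqrt r/\sigma$ of $v(r,0)$. Letting $r\downarrow0$ proves that both limits in (a) exist and agree.

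\paragraph{Step 5: separate the four constants.}
For the minimax process,
\[
R_T^\star=\sigma\sum_{t\le T}t^{-1/2}\EE\psi(u_t)+O(\log T),\qquad K_T\le\sigma\sum_{t\le T}t^{-1/2}\EE|u_t|.
\]
The function $\psi$ is even, convex and strictly increasing on $[0,\infty)$. Jensen's inequality gives $\cV\ge2\psi(\omega)>2\psi(0)$, the first inequality of \eqref{eq:chain}.

Integrating \eqref{eq:erg} against $\pi_0$ and using \eqref{eq:parts} gives $\gamma=\omega+\int H(q)\pi_0<\omega+H(0)$. This is the third inequality.

For the second, integrate \eqref{eq:erg} against $\pi_b$ to get $\gamma=\pi_b(\rho)+\int\psi(b)\pi_b$. Put $\Delta=\psi(b)+bf_\xi-H(f_\xi)$. Since $|f_\xi|\le1$, we have $\Delta\ge0$, with equality only where $f_\xi=q$. By \eqref{eq:pde} and \eqref{eq:parts}, the function $m(\tau)=\int f(\tau,\cdot)\pi_b$ satisfies
\[
m'=\tfrac12m+\gamma-\int\Delta\,\pi_b,\qquad m(0)=0.
\]
As $|m(\tau)-f(\tau,0)|\le\rho$, solving this equation yields
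\[
\cV=2\gamma-\int_0^\infty e^{-\tau/2}\int\Delta(\tau,\xi)\,\pi_b(\xi)\,d\xi\,d\tau.
\]
For small $\tau$, the continuous functions $f_\xi(\tau,\cdot)$ and $q$ differ, because $f(\tau,\cdot)\to0$ uniformly while $F$ is not constant. The double integral is therefore positive.\qed

\subsection{Proof of Lemma~\ref{lem:exist}}

\paragraph{Step 1: the ordinary differential equation.}
For $\gamma>H(0)$, the inverse $x_\gamma$ of an increasing solution must satisfy
\[
x_\gamma'(y)=\frac1{2\gamma+yx_\gamma(y)-2H(y)},\qquad x_\gamma(0)=0,\qquad0\le y\le1.
\]
On $\{x\ge0\}$, the right side is positive, bounded, continuous, and Lipschitz in $x$. So there is a unique solution. By comparison, $x_\gamma(1)$ is continuous and strictly decreasing in $\gamma$. It tends to zero as $\gamma\to\infty$.

Concavity gives $H(0)-H(y)\le y$. If $x_\gamma(1)\le\rho$, then
\[
\rho\ge\int_0^1\frac{dy}{2(\gamma-H(0))+(\rho+2)y},
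\]
which fails for $\gamma$ close to $H(0)$. Hence exactly one $\gamma$ has $x_\gamma(1)=\rho$. Invert $x_\gamma$ and extend it to an odd function. The bound on $q'$ follows from \eqref{eq:ode}.

\paragraph{Step 2: the heat equation.}
In terms of $g=f-\xi^2/(2\rho)$, equation \eqref{eq:pde} reads $g_\tau=\frac12g_{\xi\xi}+N[g]$ with $g_\xi(\tau,\pm\rho)=0$, where
\[
N[g]=\frac1{2\rho}+\frac12(f-\xi f_\xi)+H(f_\xi).
\]
Extend $g$ and $N[g]$ to $4\rho$-periodic functions by reflection at $\pm\rho$. Let $P_\tau$ be convolution with the $N(0,\tau)$ density. We solve
\begin{equation}\label{eq:duhamel}
g(\tau)=P_\tau g(0)+\int_0^\tau P_{\tau-r}N[g(r)]\,dr.
\end{equation}
The datum $g(0)$ is Lipschitz, and $\|(P_\tau\chi)'\|_\infty\le\min\{\|\chi'\|_\infty,\tau^{-1/2}\|\chi\|_\infty\}$.

First replace $H$ by bounded Lipschitz functions converging uniformly to it. For each replacement, the right side of \eqref{eq:duhamel} is a contraction in the norm $\sup_\tau e^{-L\tau}(\|g(\tau)\|_\infty+\|g_\xi(\tau)\|_\infty)$, once $L$ is large. The bound $|N[g]|\le C(1+|g|+|g_\xi|)$ holds with one constant for all replacements. Hence the solutions and their forcing terms are uniformly bounded on bounded time intervals.

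We use two classical properties of the integral in \eqref{eq:duhamel} \citep[Chapter IV]{lsu}. For bounded forcing, the integral and its $\xi$-derivative are locally H\"older continuous, with constants controlled by the bound. If the forcing is also locally H\"older continuous for $\tau>0$, then the integral is $C^{1,2}$ there and solves the inhomogeneous heat equation.

The first property and the Arzel\`a--Ascoli theorem give a limit that solves \eqref{eq:duhamel} with $H$ itself. The function $H$ is H\"older continuous, since $H'=u^\star$ is square integrable on $(-1,1)$. So the second property applies to this limit. Reflection symmetry gives the boundary condition.\qed

\subsection{Proof of Lemma~\ref{lem:law}}

The Sobolev space $W^{1,2}(-\rho,\rho)$ embeds compactly in $L^2(\pi_b)$. By the spectral theorem, the form $\frac12\int\varphi'\chi'\pi_b$ has eigenfunctions whose span is dense in $W^{1,2}$, and hence in $C[-\rho,\rho]$. The eigenvalue zero belongs to the constants. It suffices to treat an eigenfunction $\varphi$ with eigenvalue $\lambda>0$, for which $\int\varphi\pi_b=0$.

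The eigenvalue equation says that $\pi_b\varphi'=-2\lambda\int_{-\rho}^\xi\varphi\pi_b$. Hence $\varphi'=O(\rho-|\xi|)$, and $\varphi''=-2\lambda\varphi+(\xi-2b)\varphi'$ extends continuously to the endpoints. So $\varphi\in C^2[-\rho,\rho]$, $\varphi'(\pm\rho)=0$, and $\cL\varphi+b\varphi'=-\lambda\varphi$. By \eqref{eq:ito} and \eqref{eq:bdry},
\[
\EE\varphi(\xi_{t+1})=\Bigl(1-\frac\lambda t\Bigr)\EE\varphi(\xi_t)+\frac{\EE\epsilon_t}t.
\]
By \eqref{eq:few}, the last term is $o(1/t)$ plus a summable sequence. Iterating gives $\EE\varphi(\xi_t)\to0$.\qed

\section{Proofs of the comparisons}

\subsection{Proof of Proposition~\ref{prop:trunc}}

The process of $\cC^{\rm tr}$ is moderate. For $\beta<1$, its expected number of forced rounds through $n$ is $o(n)$, by \eqref{eq:few}. Apply \eqref{eq:abel} to \eqref{eq:trunc}.\qed

\subsection{Proof of Proposition~\ref{prop:barrier}}

\paragraph{Step 1: construct a test function.}
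Fix $\theta\in(0,1)$. On $[-1,1]$, put $m(x)=(|x|-1+\theta)_+/\theta\in[0,1]$, and let $G$ be even with $G''=1+\theta+m$. Then $|G'(x)|\le1$ for $|x|\le1-\theta$, and $G''\le3$. Hence $(|G'|-1)_+\le3\theta m$. For every real $v$,
\begin{equation}\label{eq:test}
|v|+5\theta^2v^2+vG'+\tfrac12G''\ \ge\ -\tfrac9{20}m^2+\tfrac12(1+\theta+m)\ \ge\ \tfrac12(1+\theta).
\end{equation}

\paragraph{Step 2: sum along the error path.}
Let $g_t(z)=w_tG(z/w_t)$ and $x_t=E_{t-1}/w_t$. Since $G''$ is Lipschitz and $\EE|p_t-\alpha|=O(1/w_t)$,
\[
\EE[g_t(E_t)-g_t(E_{t-1})]=\EE\Bigl[(p_t-\alpha)G'(x_t)+\frac{\sigma^2}{2w_t}G''(x_t)\Bigr]+O(w_t^{-2}).
\]
The left sides sum to $O(w_T)$, because $g_{t+1}-g_t=O(w_{t+1}-w_t)$ on $\cS_t$. Both $w_T$ and $\sum_{t\le T}w_t^{-2}$ are $o(T^\beta)$. Apply \eqref{eq:test} at $x_t$ with $v=w_t(p_t-\alpha)/\sigma^2$, multiply by $\sigma^2/w_t$, and sum:
\[
\sum_{t\le T}\EE|p_t-\alpha|\ \ge\ (1+\theta)\sum_{t\le T}\frac{\sigma^2}{2w_t}-\frac{5\theta^2}{\sigma^2}\sum_{t\le T}w_t\,\EE(p_t-\alpha)^2-o(T^\beta).
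\]
By the hypothesis and Theorem~\ref{thm:off}(b), the right side is at least $(1+\theta-C\theta^2-o(1))R_T^\star$, with $C$ independent of $\theta$. The left side is at most $R_T(\cC)$. Choosing $\theta$ small completes the proof.\qed

\end{document}
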